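# Continuation of Kantorovich's Majorant Condition Beyond the First Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira and Svaiter proved a limit case of Kantorovich's theorem, in which the majorant function $f$ is defined only up to its first root $t_*$. Assuming that $D^-f'(t_*)$ is finite, we ask whether $f$ can be continued past $t_*$ *together with the operator that it majorizes*. This is always possible if the space has an equivalent 2-smooth norm. In an infinite-dimensional real $L_p$ space, $1\le p<\infty$, it is possible for every operator if and only if $p\ge 2$. In $\ell_p^n$, $1<p<2$, a global continuation of $f$ by a parabola needs, in the worst case, a second derivative of exact order $n^{2/p-1}$. In $\ell_1$ there is an analytic operator, covered by the limit case, whose germ at the starting point already excludes every majorant defined beyond a root. Finally, a space of nontrivial type has an equivalent 2-smooth norm if and only if every Banach-valued map with Lipschitz derivative on its unit ball extends, in the same class, to a larger ball.

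AMSC: 49M15, 65J15, 46B20, 46G05.

## 1 Introduction

The majorant form of Kantorovich's Theorem compares Newton's Method for an operator $F$ with Newton's Method for a real function $f$. In its usual versions, such as [15], $f$ is defined beyond its first root $t_*$, and quadratic convergence is derived from a second root. Ferreira and Svaiter [7, Theorem 2] replaced the second root by the condition $f'(t_*)<0$. They also proved a limit case [7, Theorem 13], in which $f$ is given only on $[0,t_*]$ and $F$ only on the closed ball of radius $t_*$.

It is natural to ask whether these results reach any operator that a majorant with two roots cannot reach. If $f'(t_*)<0$ and the majorant condition holds a little beyond $t_*$, then adding a large multiple of $(t-t_*)_+^2$ to $f$ restores the second root and changes no iterate. So the question is whether, in the limit case, $F$ and $f$ can be continued past $t_*$.

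Our purpose is to show that the answer is decided by the geometry of the space. It is affirmative in spaces with an equivalent 2-smooth norm, provided that $D^-f'(t_*)<\infty$, which is clearly necessary. It is negative, for every such $f$, in infinite-dimensional $L_p$ spaces with $1\le p<2$. In these spaces the limit case is therefore strictly more general.

The closest earlier work concerns Whitney's extension problem. Real functions with Lipschitz derivative extend in Hilbert spaces [16, 1] and in 2-smooth spaces [2]; see [9] for open convex domains. Our affirmative result is a vector-valued counterpart for balls, obtained by the classical reflection method [8].

The negative results are the main contribution. An extension theorem for *arbitrary sets* forces the existence of a smooth bump function, as observed in [1], and this settles that problem in $L_p$, $p<2$. That argument gives no information about a ball. We know of no earlier obstruction for the ball of a uniformly convex space.

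Subsection 1.1 collects the tools. Section 2 contains the main theorem, its proof, and two complementary theorems. Section 3 discusses consequences and the cases left open.

### 1.1 Notation and auxiliary results

All spaces are real Banach spaces. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $t_+=\max\{t,0\}$, and $D^-$ for the left derivative. The letter $C$ denotes absolute constants. Replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we may assume that the starting point is $0$ and that $F'(0)=I$.

Let $0<R\le\infty$ and let $f:[0,R)\to\mathbb R$ be continuously differentiable, with

**h1)** $f(0)>0$, $f'(0)=-1$;

**h2)** $f'$ convex and strictly increasing.

We say that $f$ *majorizes* $F$ on $B(0,R)$ if $F:B(0,R)\to X$ is continuously differentiable, $F'(0)=I$, $\|F(0)\|\le f(0)$, and
$$\|F'(y)-F'(x)\|\le f'(\|x\|+\|y-x\|)-f'(\|x\|)\quad\text{for }\|x\|+\|y-x\|<R. \tag{1}$$

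**Proposition 1.** *Under* **h2**, *a continuously differentiable $F$ satisfies (1) if and only if $F'$ is $D^-f'(r)$-Lipschitz on $B(0,r)$ for every $r\in(0,R)$.*

*Proof.* A segment in $B(0,r)$ can be cut into pieces $[x,y]$ with $\|x\|+\|y-x\|<r$. On each piece, convexity bounds the right side of (1) by $D^-f'(r)\|y-x\|$.

Conversely, cut $[x,y]$ into $N$ equal pieces. The $j$-th lies in $B[0,s_j]$, where $s_j=\|x\|+j\|y-x\|/N$. Hence $\|F'(y)-F'(x)\|\le\sum_jD^-f'(s_j)\|y-x\|/N$, and these Riemann sums tend to the right side of (1). □

All martingales $M=(M_0,\dots,M_n)$ are defined on finite probability spaces and have constant $M_0$. We put $\Delta_k=M_k-M_{k-1}$ and $V(M)=\sum_k\mathbb E\|\Delta_k\|^2$. The average over $\epsilon\in\{\pm1\}^n$ is denoted by $\mathbb E_\epsilon$, and
$$k_{\rho,a}(\epsilon)=\prod_{i=1}^n(1+\rho a_i\epsilon_i),\qquad a\in\{\pm1\}^n,\quad 0\le\rho\le1 .$$
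The next estimate is standard. Testing smoothness on sums of many small vectors goes back to Kurzweil [10].

**Proposition 2.** *Let $U\subset X$ be open and convex, and let $H:U\to Y$ have a $\Lambda$-Lipschitz derivative. Every martingale with values in $U$ satisfies $\|\mathbb EH(M_n)-H(M_0)\|\le\Lambda V(M)/2$. In particular, if $z(\epsilon)=\sum_i\epsilon_ix_i$ and all the points $y+z(\epsilon)$ lie in $U$, then*
$$\big\|\mathbb E_\epsilon\, k_{\rho,a}(\epsilon)H(y+z(\epsilon))-H(y+\rho z(a))\big\|\le\frac\Lambda2\sum_i\|x_i\|^2. \tag{2}$$

*Proof.* We have $\|H(M_k)-H(M_{k-1})-H'(M_{k-1})\Delta_k\|\le\Lambda\|\Delta_k\|^2/2$, and the linear term has mean zero. Summation gives the first claim. Under the density $k_{\rho,a}$ the $\epsilon_i$ are independent, with means $\rho a_i$ and variances at most 1. To get (2), take $M_k=y+\sum_{i\le k}\epsilon_ix_i+\rho\sum_{i>k}a_ix_i$. □

The space $X$ is *2-smoothable with constant $S$* if it carries a norm $|\cdot|$ such that
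$$\|x\|\le|x|,\qquad |x+h|^2+|x-h|^2\le2|x|^2+2S\|h\|^2. \tag{3}$$
Then $S\ge1$. Some such $S$ exists exactly when $X$ has an equivalent norm with modulus of smoothness of power type 2. One can take:

- $S=1$ in Hilbert spaces;
- $S=p-1$ in $L_p$, $2\le p<\infty$, see [3];
- $S=n^{2/p-1}$ in $\ell_p^n$, $1\le p\le2$, with $|x|=n^{1/p-1/2}\|x\|_2$.

The space has *type* $q\in(1,2]$ if $\mathbb E_\epsilon\|\sum\epsilon_ix_i\|\le T(\sum\|x_i\|^q)^{1/q}$ for some $T$ and all finite families. It has *nontrivial type* if this holds for some such $q$. We use three known facts.

**F1)** [11] If $X$ fails to have type $q$ for some $q<2$, there is $p\in[1,2)$ such that, for every $n$, some $e_1,\dots,e_n\in X$ satisfy
$$\tfrac12\|\alpha\|_p\le\Big\|\sum_i\alpha_ie_i\Big\|\le\|\alpha\|_p,\qquad\alpha\in\mathbb R^n. \tag{4}$$

**F2)** [6, Chapter 13] If $X$ has nontrivial type, so does $X^*$.

**F3)** [12], see also [13]. If $X$ is not 2-smoothable, then $\mathbb E\|M_n\|^2/V(M)$ is unbounded over the dyadic martingales with $M_0=0$. Here *dyadic* means that $\Delta_k=\epsilon_ku_k(\epsilon_1,\dots,\epsilon_{k-1})$.

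## 2 The Continuation Theorem

We first state the main result. Its affirmative part is proved next, and its negative parts are then deduced from two separate obstructions.

**Definition 1.** A *limit majorant* is a continuously differentiable $f:[0,t_*]\to\mathbb R$ satisfying **h1**, **h2** and

**h3)** $f>0$ on $[0,t_*)$, $f(t_*)=0$, and $L:=D^-f'(t_*)<\infty$.

The class $\mathcal M(f,X)$ consists of the continuous $F:B[0,t_*]\to X$ that $f$ majorizes on $B(0,t_*)$. A *continuation* of $F$ is a pair $(\tilde F,\tilde f)$ extending $(F,f)$, such that $\tilde f$ majorizes $\tilde F$ on $B(0,R)$ for some $R>t_*$.

By [7, Theorem 13], each $F\in\mathcal M(f,X)$ has a unique zero $x_*$. Newton's Method started at $0$ converges to it, Q-quadratically if $f'(t_*)<0$. For $\Lambda\ge L$, let $f_\Lambda$ be the extension of $f$ given by
$$f_\Lambda(t)=f'(t_*)(t-t_*)+\tfrac\Lambda2(t-t_*)^2,\qquad t\ge t_*.$$
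It satisfies **h1** and **h2** on $[0,\infty)$.

**Theorem 3.** *Let $f$ be a limit majorant.*

1. *If $X$ is 2-smoothable with constant $S$, every $F\in\mathcal M(f,X)$ has an extension majorized on all of $X$ by $f_\Lambda$, where $\Lambda=C_0SL$ and $C_0\geq 1$ is an absolute constant.*

2. *Let $X$ be a uniformly convex space that fails to have type $q$ for some $q<2$, or an infinite-dimensional $L_1(\mu)$. Then some $F\in\mathcal M(f,X)$, with $\|x_*\|=t_*$, has no extension with locally Lipschitz derivative to a larger ball. In particular, this $F$ has no continuation.*

3. *Let $1<p<2$. Let $\Lambda_n$ be the infimum of the $\Lambda\ge L$ such that every $F\in\mathcal M(f,\ell_p^n)$ has an extension majorized by $f_\Lambda$ on all of $\ell_p^n$. For some $c=c(f,p)>0$ and all $n$,*
$$c\,n^{2/p-1}\le\Lambda_n\le C_0L\,n^{2/p-1}.$$

*Consequently, if $X=L_p(\mu)$ is infinite-dimensional and $1\le p<\infty$, then every member of $\mathcal M(f,X)$ has a continuation if and only if $p\ge2$.*

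**Remark 1.** If $f'(t_*)<0$, then $f_\Lambda$ has the second root $t_*-2f'(t_*)/\Lambda$. So item 1 reduces the limit case to the classical setting. In item 2, no extension of $F$ satisfies the hypotheses of [7, Theorem 2] at $0$, whatever majorant is used. Indeed, that theorem gives a zero in the open ball $B(0,R)$, which forces $R>t_*$.

### 2.1 Continuation by reflection

In this subsection $X$ satisfies (3). For a map $A$, write
$$\operatorname{lip}A(x)=\limsup_{y\to x}\frac{\|A(y)-A(x)\|}{\|y-x\|}.$$
Let $\psi(x)=(\|x\|-1)_+$ and $\Omega=\{x:\|x\|>1\}$. Since the given norm may not be smooth, we begin by regularizing $\psi$.

**Lemma 4.** *There is a 3-Lipschitz function $d$ with $2\psi\le d\le3\psi$, which is continuously differentiable on $\Omega$ and satisfies $\operatorname{lip}d'\le45S/d$ there.*

*Proof.* Put $d(x)=3\inf_w(\psi(x-w)^2+|w|^2)^{1/2}$, an infimum of 3-Lipschitz functions. The choice $w=0$ gives the upper bound, and $\psi(x)\le\psi(x-w)+|w|$ gives the lower one.

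The function $Q=d^2$ is continuous and convex. Using $w\pm h$ at the points $x\pm h$, we get from (3)
$$Q(x+h)+Q(x-h)-2Q(x)\le18S\|h\|^2 .$$
So, if $Q'(x)$ is a subgradient, the remainder $E(x,h)=Q(x+h)-Q(x)-Q'(x)h$ lies in $[0,18S\|h\|^2]$. Thus $Q$ is differentiable, and
$$[Q'(x+h)-Q'(x)]k=E(x,h+k)-E(x,h)-E(x+h,k)\le18S\|h+k\|^2.$$
Taking $\|k\|=\|h\|$ shows that $Q'$ is $72S$-Lipschitz. On $\Omega$ we have $d'=Q'/(2d)$ and $\|d'\|\le3$, whence $\operatorname{lip}d'\le(36S+9)/d$. □

**Proposition 5.** *Let $Y$ be any Banach space. A map $G:B(0,r)\to Y$ with $L$-Lipschitz derivative extends to a map on $X$ with $C_0SL$-Lipschitz derivative.*

*Proof.* We may assume that $r=1$ and $G'(0)=0$, so $\|G'\|\le L$. Extend $G$ and $G'$ by continuity to $B[0,1]$. Define
$$w_1(s)=\frac1{1+s},\qquad w_2(s)=\frac1{1+2s},\qquad w_0=2w_1-w_2,$$
and $P_j(x)=w_j(d(x))\,x$ for $x\in\Omega$. Since $\|x\|<1+d(x)$, the maps $P_1$ and $P_2$ take values in $B(0,1)$, and $\|P_1-P_2\|\le d$. From $P_j'(x)h=w_j(d)h+w_j'(d)(d'(x)h)x$ and Lemma 4,
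$$\|P_j'\|\le|w_j|+3(1+d)|w_j'|,\qquad \operatorname{lip}P_j'\le6|w_j'|+(1+d)\Big(9|w_j''|+\frac{45S|w_j'|}{d}\Big).$$
Now $|w_j^{(i)}(s)|\le C(1+s)^{-1-i}$ for $i\le2$, and $w_0'(0)=0$. Therefore
$$\|P_j'\|\le C,\qquad\operatorname{lip}P_2'\le CS/d,\qquad\operatorname{lip}P_0'\le CS .$$

On $\Omega$ put $\tilde G=2G\circ P_1-G\circ P_2$. Then
$$\tilde G'=G'(P_1)P_0'+[G'(P_1)-G'(P_2)]P_2'.$$
The bracket has norm at most $Ld$, so the product rule gives $\operatorname{lip}\tilde G'\le CSL$.

When $x\in\Omega$ tends to a unit vector $v$, we have $P_j(x)\to v$ and $P_0'(x)\to I$. Hence $\tilde G$ and $\tilde G'$ join continuously with $G$ and $G'$. Every segment splits into at most three intervals, each contained in $\Omega$ or in $B[0,1]$. It follows that the joined operator field is $CSL$-Lipschitz, and that its integral along any segment is the increment of the joined map. So it is the derivative of that map. □

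**Corollary 6.** *Item 1 and the upper bound in item 3 of Theorem 3 hold.*

*Proof.* By Proposition 1, $F'$ is $L$-Lipschitz on $B(0,t_*)$. Extend $F$ by Proposition 5 and apply Proposition 1 to $f_\Lambda$. For $\ell_p^n$, take $S=n^{2/p-1}$. □

### 2.2 Power series majorants

Call a boundary point $v$ of a ball a *barrier* for a map $G$ on that ball if, for every $r>0$, no map with Lipschitz derivative on $B(v,r)$ agrees with $G$ on their common domain.

In this subsection $1\le p<2$ and
$$f(t)=\beta-t+\sum_{m\ge2}c_mt^m,\qquad\beta>0,\quad c_m\ge0 .$$
We assume that some $c_m$ is positive and that the radius of convergence $R_f$ is positive.

Identify $\mathbb N$ with the disjoint union of a point $o$ and the sets $\mathbb N^m$, $m\ge2$. For $x\in\ell_p$, the tensor power $x^{\otimes m}=(x_{i_1}\cdots x_{i_m})$ then becomes an element of $\ell_p$, supported in $\mathbb N^m$ and of norm $\|x\|^m$. Define on $B(0,R_f)$
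$$G(x)=\sum_{m\ge2}c_mx^{\otimes m},\qquad F(x)=x-\beta e_o-G(x). \tag{5}$$
The tensor product is a multilinear map of norm one, so $\|F^{(k)}(x)\|\le f^{(k)}(\|x\|)$ for $k\ge2$. By Proposition 1, $f$ majorizes $F$ on $B(0,R_f)$.

**Theorem 7.** *The operator $F$ in (5) has the following properties.*

1. *If $\tilde f$ majorizes $\tilde F$ on $B(0,R)$, and $\tilde F=F$ in some neighborhood of $0$, then $R\le R_f$. If $p=1$, then also $\tilde f\ge f$ on $[0,R)$.*
2. *If $R_f<\infty$, every point of norm $R_f$ is a barrier for $F$ and for $G$.*

No analyticity of $\tilde F$ is assumed. The theorem rests on an inequality of Cauchy type for maps that merely have a Lipschitz derivative.

**Lemma 8.** *Let $y\in B(0,R_f)$ have finite support and let $0<s<s'$. Suppose that $H:B(y,s')\to\ell_p$ has a Lipschitz derivative and equals $G$ near $y$. Then $\lambda=(\|y\|^p+s^p)^{1/p}$ satisfies*
$$\Big(\sum_{m\geq 2}(c_m\lambda^m)^p\Big)^{1/p}\le\sup_{B[y,s]}\|H\|<\infty .$$
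*In particular, $\lambda\le R_f$.*

*Proof.* Take $n$ distinct unit basis vectors $e_1,\dots,e_n$ outside the support of $y$, and put $z(\epsilon)=sn^{-1/p}\sum_i\epsilon_ie_i$. Let $p'$ be the conjugate exponent. Define $w(\epsilon)\in\ell_{p'}$ by applying $\tau\mapsto\lambda^{1-p}|\tau|^{p-1}\operatorname{sgn}\tau$ to each coordinate of $y+z(\epsilon)$. Then $\|w(\epsilon)\|_{p'}=1$, the map $w$ is affine in $\epsilon$, and
$$\langle w(\epsilon),y+\rho z(\epsilon)\rangle=\lambda^{1-p}(\|y\|^p+\rho s^p)=:\lambda_\rho .$$

Fix $N$ and $b=(b_2,\dots,b_N)$ with $\|b\|_{p'}\le1$. The functional $W(\epsilon)=\sum_{m=2}^Nb_mw(\epsilon)^{\otimes m}$ has norm at most 1 and is a polynomial of degree at most $N$ in $\epsilon$. Consider
$$\pi_n(\rho)=\mathbb E_a\mathbb E_\epsilon\,k_{\rho,a}(\epsilon)\,\langle W(a),H(y+z(\epsilon))\rangle .$$
Since $\mathbb E_a\,k_{\rho,a}(\epsilon)\prod_{i\in J}a_i=\rho^{|J|}\prod_{i\in J}\epsilon_i$, the function $\pi_n$ is a polynomial in $\rho$ of degree at most $N$, for every $n$. Also $|\pi_n(1)|\le\sup_{B[y,s]}\|H\|$.

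Choose $\rho_0\in(0,1]$ such that $H=G$ on $B[y,\rho_0s]$. For $0\le\rho\le\rho_0$, inequality (2) gives
$$\pi_n(\rho)=\mathbb E_a\langle W(a),G(y+\rho z(a))\rangle+O(n^{1-2/p})=\sum_{m=2}^Nb_mc_m\lambda_\rho^m+O(n^{1-2/p}).$$
Polynomials of bounded degree that converge on an interval converge coefficientwise. Hence $\pi_n(1)\to\sum_{m=2}^Nb_mc_m\lambda^m$. Take the supremum over $b$ and $N$. □

*Proof of Theorem 7.* For item 1, apply Lemma 8 with $y=0$, any $s\in(0,R)$, and $H(x)=x+\tilde F(0)-\tilde F(x)$. This gives $s\le R_f$. Integrating (1) along rays shows that $\|H\|\le\tilde f(s)-\tilde f(0)+s$ on $B[0,s]$. So, for $p=1$,
$$f(s)-\beta+s\le\tilde f(s)-\tilde f(0)+s .$$
It remains to note that $\tilde f(0)\ge\|F(0)\|=\beta$.

For item 2, let $\|v\|=R_f$. Suppose that $H$ has a Lipschitz derivative on $B(v,3s)$ and agrees with $G$ on their common domain. Choose a finitely supported $y\in B(0,R_f)\cap B(v,s)$ with $\|y\|^p+s^p>R_f^p$. This contradicts Lemma 8. Since $F+G$ is affine, $v$ is a barrier for $F$ too. □

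**Corollary 9.** *There are a limit majorant $f$, with $t_*=1$ and $f'(1)<0$, and an analytic $F\in\mathcal M(f,\ell_1)$ with the following properties. Every derivative of $F$ is bounded on $B(0,1)$. The zero $x_*$ has norm 1 and is a barrier. No operator equal to $F$ near $0$ is majorized on a ball $B(0,R)$ by a function with a root in $(0,R)$.*

*Proof.* Take $c_m=ce^{-\sqrt m}$, with $c>0$ so small that $\sum mc_m<1$, and put $\beta=1-\sum c_m$. Then $R_f=1$, $f(1)=0$, $f'<0$ on $[0,1]$, and every derivative of $f$ is bounded there. Taking norms in $x_*=\beta e_o+G(x_*)$ gives $f(\|x_*\|)=0$, so $\|x_*\|=1$. The rest follows from Theorem 7. □

### 2.3 Operators without continuation

A general space has no tensor powers, so we now build a real-valued obstruction. In a uniformly convex ball, arbitrary signs can be prescribed on a separated set near the sphere. Once the function extends outside the ball, (2) expresses these values as averages that overlap too much to keep the signs apart. The counting combines Gilbert's packing argument with the idea of soft covering from information theory [17].

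**Lemma 10.** *Let $1\le p<2$ and $r,\delta\in(0,1/2]$. Suppose that in $X$*
$$\|x\|,\|y\|\le1,\quad\|x+y\|\ge2-2\delta\quad\Longrightarrow\quad\|x-y\|<r/24. \tag{6}$$
*Let $\|v\|=1$, let $n\ge\max\{2/r,2/\delta\}$, and let $e_1,\dots,e_n$ satisfy (4). Then there is a finite linear combination $\Phi$ of evaluations at points of $B(0,1)\cap B(v,2r)$ such that:*

1. *$|\Phi(h)|\le Cn^{1-2/p}(\sup|h|+\Lambda)$ for every $h:B(v,2r)\to\mathbb R$ with $\Lambda$-Lipschitz derivative;*
2. *$\Phi(g)\ge\delta^2/4$ for some $g:B(0,1)\to\mathbb R$ that has a 2-Lipschitz derivative and vanishes on $B(0,1/2)$.*

*Proof.* Put $z(\epsilon)=rn^{-1/p}\sum_i\epsilon_ie_i$, so that $\|z(\epsilon)\|\le r$. For each $a\in\{\pm1\}^n$, the number $\|(j/n)v+z(a)/3\|$ is less than 1 at $j=0$ and greater than 1 at $j=2n$. It changes by at most $1/n$ when $j$ increases by one. By the pigeonhole principle, there are a number $\theta\ge0$ and a set $A_0\subset\{\pm1\}^n$ of density at least $1/(2n)$ such that
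$$y_a:=\theta v+z(a)/3\quad\text{satisfies}\quad1-1/n\le\|y_a\|<1,\qquad a\in A_0 .$$
Then $|\theta-1|\le r/3+1/n<r$. So all the points $\theta v+z(\epsilon)$ and $y_a$ lie in $B(v,2r)$.

Let $A\subset A_0$ be a maximal set whose members differ pairwise in more than $n/4$ places. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has density at most $e^{-n/8}$. Hence $|A|\ge e^{n/8}/(2n)$.

Write $k_a=k_{1/3,a}$. Then $\mathbb E_\epsilon k_a^2=(10/9)^n\le e^{n/9}$. Averaging over all choices of signs, we find $s_a=\pm1$ with
$$\mathbb E_\epsilon\Big(\frac1{|A|}\sum_{a\in A}s_ak_a\Big)^2\le\frac{e^{n/9}}{|A|}\le2n\,e^{-n/72}.$$
Define $\Phi(h)=|A|^{-1}\sum_{a\in A}s_ah(y_a)$. By (2) and the Cauchy–Schwarz inequality,
$$|\Phi(h)|\le\sqrt{2n}\,e^{-n/144}\sup|h|+\tfrac12\Lambda r^2n^{1-2/p}.$$
As $n^{1-2/p}\ge1/n$, this proves item 1.

By (4), distinct $a,b\in A$ satisfy $\|y_a-y_b\|\ge4^{-1/p}r/3\ge r/12$. Choose functionals $y_a^*$ of norm one with $y_a^*(y_a)=\|y_a\|\ge1-\delta/2$. By (6), the slice $\{x\in B(0,1):y_a^*(x)\ge1-\delta\}$ lies in $B(y_a,r/24)$. So these finitely many relatively closed slices are disjoint. Put
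$$g(x)=\sum_{a\in A}s_a\,\big(y_a^*(x)-1+\delta\big)_+^2 .$$
Near each point of $B(0,1)$ at most one term is nonzero, so $g'$ is 2-Lipschitz on this convex set. Moreover, $g=0$ on $B(0,1/2)$, and $s_ag(y_a)\ge\delta^2/4$ for all $a\in A$. This proves item 2. □

**Proposition 11.** *If $X$ is as in item 2 of Theorem 3, some $G:B(0,1)\to X$ with Lipschitz derivative has a barrier.*

*Proof.* An infinite-dimensional $L_1(\mu)$ contains an isometric copy of $\ell_1$ that is the range of a projection of norm one. Compose this projection with the operator in Corollary 9.

Now let $X$ be uniformly convex, take $p$ from **F1**, and fix a unit vector $v$. Consider the Banach space of functions $g:B(0,1)\to\mathbb R$ with $g(0)=0$, $g'(0)=0$ and $g'$ Lipschitz, normed by the Lipschitz constant of $g'$.

For $r=1/k$, $k\ge2$, uniform convexity provides $\delta$ satisfying (6). Lemma 10 then provides bounded functionals $\Phi_{k,n}$ on this space, for all large $n$. By its item 2, the norms of $n^{2/p-1}\Phi_{k,n}$ tend to infinity with $n$. By the Banach–Steinhaus theorem, the functions $g$ with $\sup_nn^{2/p-1}|\Phi_{k,n}(g)|<\infty$ form a meager set for each $k$.

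Choose $g$ outside the union of these sets. By item 1 of Lemma 10, $v$ is a barrier for $g$. Take $G(x)=g(x)v$. □

**Corollary 12.** *Item 2 and the lower bound in item 3 of Theorem 3 hold.*

*Proof.* Passing to $f(t_*t)/t_*$ and $F(t_*x)/t_*$, we may assume that $t_*=1$. By **h2**, $L_0:=D^-f'(1/2)>0$.

Take $G$ and its barrier $v$ from Proposition 11. Let $u=-v$, and choose $u^*\in X^*$ with $u^*(u)=\|u^*\|=1$. Put $\varphi(t)=f(t)-f(0)+t$ on $[0,1]$, and $\varphi(t)=0$ for $t<0$. Let $\chi$ be a smooth function equal to 1 on $(-\infty,-3/4]$ and to 0 on $[-1/2,\infty)$. Define
$$F(x)=x-[f(0)+\varphi(u^*(x))]\,u+\eta\,\chi(u^*(x))\,G(x),$$
where $\eta>0$ is so small that the last term has an $L_0$-Lipschitz derivative. Extend $F$ by continuity to $B[0,1]$. Then $F(0)=-f(0)u$, $F'(0)=I$ and $F(u)=0$.

Let $0<r<1$. On $B(0,r)\cap\{u^*>-1/2\}$, the derivative $F'$ is $D^-f'(r)$-Lipschitz. On $B(0,r)\cap\{u^*<0\}$ it is $L_0$-Lipschitz. These two open sets cover $B(0,r)$, and the first alone does so if $r\le1/2$. By Proposition 1, $F\in\mathcal M(f,X)$. Near $v$, the operator $F$ differs from $\eta G$ by an affine map. So $v$ is a barrier for $F$, and item 2 follows.

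For item 3, apply Lemma 10 in $\ell_p^n$ with $r=1/2$. Here $\delta$ depends only on $p$. We may assume that $n$ is large, because $\Lambda_n\ge L>0$. With $g$ from that lemma, $F(x)=x+(L_0/2)g(x)v$ belongs to $\mathcal M(f,\ell_p^n)$.

Suppose that $f_\Lambda$ majorizes an extension $\tilde F$ on $\ell_p^n$. Then $\tilde F'$ is $\Lambda$-Lipschitz. Choose $v^*$ with $v^*(v)=\|v^*\|=1$. The function $h(x)=(2/L_0)\,v^*(\tilde F(x)-x)$ extends $g$ and has a $(2\Lambda/L_0)$-Lipschitz derivative. It is bounded by $4\Lambda/L_0$ on $B(v,1)$. Hence
$$\delta^2/4\le\Phi(g)=\Phi(h)\le Cn^{1-2/p}\Lambda/L_0,$$
which is the required bound. □

For $1<p<2$, an infinite-dimensional $L_p(\mu)$ is uniformly convex and contains $\ell_p$, so it has no type $q>p$. With this observation, Corollaries 6 and 12 complete the proof of Theorem 3.

### 2.4 Necessity of 2-smoothness

Theorem 3 does not cover a space that has every type $q<2$ without being 2-smoothable. This gap closes if the equation may contain further unknowns that enter linearly. Products carry the maximum norm.

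**Theorem 13.** *If $X$ has nontrivial type, the following are equivalent.*

1. *$X$ is 2-smoothable.*
2. *For every Banach space $Y$ and every limit majorant $f$, each $F\in\mathcal M(f,X\times Y)$ of the form $F(x,y)=(x,y)+G(x)$ has a continuation.*
3. *For every Banach space $Y$, each map from $B(0,1)\subset X$ to $Y$ with Lipschitz derivative extends, with Lipschitz derivative, to some $B(0,R)$ with $R>1$.*

We need two lemmas.

**Lemma 14.** *If item 3 holds, there is $\kappa=\kappa(X)$ such that each of those maps has an extension $H:X\to Y$, with $H'$ Lipschitz on bounded sets and $\sup_{B(0,R)}\|H\|=O(R^\kappa)$ as $R\to\infty$.*

*Proof.* We claim that, for some integer $k$, every map on $B(0,1)$ with 1-Lipschitz derivative extends to $B(0,1+1/k)$ with $k$-Lipschitz derivative. Otherwise, choose a counterexample $G_k:B(0,1)\to Y_k$ for each $k$, with $G_k(0)=0$ and $G_k'(0)=0$. The map $(G_k)_k$ into the $\ell_\infty$-sum of the $Y_k$ has a 1-Lipschitz derivative. The components of its extension contradict the choice of $G_k$ for large $k$.

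Rescaling and iterating the claim gives an extension whose derivative has Lipschitz constant $O(k^j)$ on $B(0,(1+1/k)^j)$. Two integrations give the growth bound. □

The second lemma is a stopping time argument in the manner of Burkholder and Gundy [5].

**Lemma 15.** *If $X$ is not 2-smoothable and $\sigma>0$, there is a martingale in $B[0,2]$, starting at $0$ and with $V\le\sigma$, whose final value $\xi$ is symmetric and satisfies $\mathbb E\|\xi\|\ge1/2$.*

*Proof.* By **F3**, there is a dyadic martingale with $M_0=0$ and
$$\tfrac1{48}\mathbb E\|M_n\|^2-\tfrac43V(M)>\tfrac4\sigma V(M).$$
For $j\in\mathbb Z$, let $\tau_j$ be the first $k$ with $\|M_k\|>2^j$, or $\infty$ if there is none. Let $M^j$ start at $0$ and have the increments
$$\Delta_k\mathbf 1\{\tau_j<k\le\tau_{j+2},\ \|\Delta_k\|\le2^j\}.$$
This is a martingale, because $\|\Delta_k\|$ is predictable. Each increment is kept for at most two values of $j$, so $\sum_jV(M^j)\le2V(M)$.

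On the event $\Omega_j=\{\tau_{j+2}<\infty,\ \max_k\|\Delta_k\|\le2^j\}$ we have
$$\|M^j_n\|=\|M_{\tau_{j+2}}-M_{\tau_j}\|\ge2^{j+1}.$$
For $b\ge0$, the sum of $4^j$ over all $j$ with $2^j<b$ lies between $b^2/3$ and $4b^2/3$. Using this with $b=\|M_n\|/4$ and with $b=\max_k\|\Delta_k\|$, we get
$$\sum_j4^j\,\mathbb P(\Omega_j)\ge\tfrac1{48}\mathbb E\|M_n\|^2-\tfrac43V(M)>\tfrac2\sigma\sum_jV(M^j).$$
So, for some $j$, the number $\alpha=\mathbb P(\Omega_j)$ satisfies $V(2^{-j}M^j)<\sigma\alpha/2$.

Concatenate $\lceil1/\alpha\rceil\le2/\alpha$ independent copies of $2^{-j}M^j$, and stop when the norm is first at least 1. The increments have norm at most 1, so the result stays in $B[0,2]$, and it has $V\le\sigma$. With probability at least $1-1/e$, some copy has a displacement of norm at least 2, and then the stopping occurs. Finally, multiply by an independent random sign. □

*Proof of Theorem 13.* Item 1 implies item 2 by Proposition 5, applied to $G$, and Proposition 1.

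Assume item 2, and let $G:B(0,1)\to Y$ have a Lipschitz derivative. We may suppose that $G(0)=0$, $G'(0)=0$ and $G'$ is $\frac12$-Lipschitz. Then $F(x,y)=(x,y+G(x))$ is majorized by $f(t)=\frac34-t+\frac14t^2$, for which $t_*=1$. Restricting a continuation of $F$ to $y=0$ gives item 3.

Assume item 3, and suppose that $X$ is not 2-smoothable. By **F2**, $X^*$ has some type $q>1$. Take $\kappa$ from Lemma 14 and fix an integer $m$ with $m(1-1/q)>\kappa$. Let $Y$ be the space of bounded $m$-linear forms on $X^*$, and put
$$G(x)(z_1^*,\dots,z_m^*)=\prod_{i=1}^mz_i^*(x),\qquad x\in B(0,1).$$
Let $H$ be the extension of $G$ given by Lemma 14.

Fix an integer $N\geq 1$ and $\sigma>0$. Let $\xi_{ij}$, $i\le m$, $j\le N$, be independent copies of the variable in Lemma 15. Choose an odd map $x\mapsto x^*$ from $X$ to the unit ball of $X^*$, with $x^*(x)=\|x\|$. Put
$$Z=\frac1{3m}\sum_{i,j}\xi_{ij},\qquad z_i^*=\sum_j\xi_{ij}^*,\qquad J=\mathbb E\,H(Z)(z_1^*,\dots,z_m^*).$$
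We have $\|Z\|<N$, and the $z_i^*$ are independent. By symmetry and type, $\mathbb E\|z_i^*\|\le TN^{1/q}$. Hence
$$|J|\le KN^{\kappa+m/q}, \tag{7}$$
with $K$ independent of $N$ and $\sigma$.

On the other hand, multilinearity and exchangeability give $J=N^m\,\mathbb E\,H(Z)(\xi_{11}^*,\dots,\xi_{m1}^*)$. Conditionally on $\xi_{11},\dots,\xi_{m1}$, the vector $Z$ is the final value of a martingale in $B(0,N)$ with $V\le N\sigma$. This martingale starts at
$$Z_0=\frac1{3m}\sum_i\xi_{i1}\in B(0,1).$$
So, for fixed $N$ and $\sigma\to0$, Proposition 2 yields
$$J=N^m\,\mathbb E\prod_i\xi_{i1}^*(Z_0)+O(\sigma).$$
For $k\ne i$, independence and the orthogonality of real martingale increments give $\mathbb E\,[\xi_{i1}^*(\xi_{k1})^2]\le\sigma$. Expanding the product, whose factors are bounded, we obtain
$$J=\Big(\frac{N\,\mathbb E\|\xi\|}{3m}\Big)^m+O(\sqrt\sigma).$$
Letting $\sigma\to0$ and using (7), we conclude that $(N/(6m))^m\le KN^{\kappa+m/q}$ for every $N$. This contradicts the choice of $m$. □

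## 3 Final Remarks

In Hilbert spaces, in finite dimension, and in $L_p$ with $2\le p<\infty$, a limit majorant with $f'(t_*)<0$ can always be given a second root. Neither Newton sequence is changed by doing so. In infinite-dimensional $L_p$ with $1\le p<2$ this fails, and the formulation in [7, Theorem 13] is needed. In Corollary 9, Newton's Method converges Q-quadratically to a point around which the operator has no twice continuously differentiable extension.

Belitskii and Rayskin [4] ask when a differentiable germ has a global representative, and they construct representatives in spaces of continuous functions. Apply Lemma 8, with $y=0$, to the majorant $f(t)=\beta-2t+t/(1-\gamma t)$, $\gamma>0$, of Smale's Theorem [14, 15]. It shows that the analytic germ (5) on $\ell_p$, $1\le p<2$, has no global representative whose derivative is Lipschitz on bounded sets.

Some cases remain open. We have not treated $L_\infty$ or $C[0,1]$. We also do not know whether, for uniformly convex $X$, the auxiliary space $Y$ can be omitted from item 2 of Theorem 13.
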